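# ACCURATE, NEARLY ISOMETRIC OBSERVATIONS CAN FORCE EXPONENTIAL MEMORY ON UNIFORM FILTER APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heine and Crisan proved that certain particle filters converge uniformly in time when the observation function is bi-Lipschitz and the noise lies below a threshold that does not involve the dimension $d$. We study the cost of uniform approximation in this regime. The signal is linear and Gaussian, with a drift matrix of norm at most $\alpha<1$. It is observed in Gaussian noise through a bijection which, like its inverse, is $\beta$-Lipschitz. If $\alpha=0$ or $\beta=1$, then $O(d\log^2d)$ bits of memory give any fixed accuracy. For every $\alpha>0$, every $\beta>1$ and every sufficiently small noise level, the worst case requires $e^{\Theta(d)}$ bits, whatever the algorithm. In our example the signal is 1-dependent, yet the filter takes exponential time to forget. Errors are measured as by Heine and Crisan, on bounded test functions that may depend on the observations.

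*Keywords:* Discrete-time filter; uniform convergence; filter stability; memory lower bound; quantum LDPC code

2020 Mathematics Subject Classification: Primary 93E11; Secondary 60G35, 68Q17

## 1. Introduction

A discrete-time filter is the sequence of conditional distributions $\pi_i$ of a hidden state $X_i$ given $\mathcal Y_i:=\sigma(Y_1,\dots,Y_i)$. We consider signals and observations in $\mathbb R^d$ of the form
$$X_i=AX_{i-1}+W_i,\qquad Y_i=h(X_i)+\tau V_i,\qquad i>0. \tag{1.1}$$
Here $X_0\sim\mathcal N(0,\tau^2I)$, the vectors $W_i$ and $V_i$ are standard normal, and all of these are independent. For nonlinear $h$, the filter must in general be replaced by a possibly randomised approximation $\tilde\pi$. Its error at time $i$ is
$$e_i(\tilde\pi):=\tfrac12\,\mathrm E\Big[\sup_{\|\varphi\|_\infty\le1}\mathrm E\big[|\pi_i\varphi-\tilde\pi_i\varphi|\;\big|\;\mathcal Y_i\big]\Big]\le \mathrm E\|\pi_i-\tilde\pi_i\|_{\rm TV}\le1 .$$
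Up to the factor $\frac12$, this is the quantity that Heine and Crisan [11, Theorem 4.1] bound uniformly in $i$.

For $\alpha\in[0,1)$, $\beta\ge1$ and $\tau\in(0,1]$, let $\mathcal M_d(\alpha,\beta,\tau)$ be the class of models (1.1) with the following properties.

**(M1)** The operator norm of $A$ is at most $\alpha$.

**(M2)** The function $h$ is a bijection, and both $h$ and $h^{-1}$ are $\beta$-Lipschitz.

These models satisfy (A1)–(A4) of [11] with all tail exponents equal to 2. The accuracy condition $A_2>A_2^*$ of that paper becomes
$$u^2\big(2+(2+u)^2\big)<1,\qquad u:=(1+\alpha)\beta\tau .$$
It therefore holds in every dimension once $\beta\tau\le1/6$. One may hope that a condition of this kind, perhaps with a smaller constant, also keeps the cost of uniform approximation moderate in high dimension. We show that it does not.

The use of accurate observations in place of mixing assumptions was developed in [15], [6] and [11]. Van Handel [21] showed that qualitative stability needs no signal-to-noise condition, and more recent uniform approximation results include [7] and [8]. Dimension-free bounds are known for local errors in weakly interacting lattice models [18]. On the negative side, importance weights collapse in high dimension [2], and particle systems can fail over long horizons [5], [10]. These negative results concern particular algorithms. Lower bounds on the window length needed to predict a hidden Markov model are given in [20].

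The closest precursor of our example is due to Rebeschini and van Handel [17]. They observe noisy products of independent spins and obtain an unstable filter in infinite dimension. Their observation function is invariant under a global change of sign, a symmetry that (M2) excludes.

Our results are Theorems 4.1 and 5.1. Fix an accuracy in $(0,1)$. If $\alpha=0$ or $\beta=1$, the filter forgets in $O(\log d)$ steps, and $O(d\log^2d)$ bits approximate it uniformly. If $\alpha>0$, $\beta>1$ and $\tau\le\tau_0(\alpha,\beta)$, both quantities are $e^{\Theta(d)}$ in the worst case over $\mathcal M_d(\alpha,\beta,\tau)$. Indeed, for a suitable model, every algorithm with at most $e^{cd}$ bits has error at least $1-e^{-cd}$ at every time $i\ge e^d$.

The proof has three parts. First, we construct a near-isometry that makes one coordinate almost invisible at any prescribed positive noise level. It is a slowly varying rotation, in the spirit of John [12], directed along a rapidly oscillating vector field. Second, a code protects the hidden coordinates both from observation errors and from the information that still leaks. We use good quantum LDPC codes [16], [14], through a classical property proved in [1], and arrange them in time like the foliated codes of [3]. Third, a weak measurement poses a variant of Shamir's hide-and-seek problem [19], which the exact filter solves and a small memory cannot.

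Section 2 defines the approximations and collects three lemmas. The model is built in Section 3 and the lower bound is proved in Section 4. Section 5 contains the upper bounds, and Section 6 discusses the scope of the results. The near-isometry is constructed in Appendix A.

## 2. Finite-memory approximations and codes

Let $\omega$ be a random seed independent of $(X,Y)$, and let $B,L\ge0$ be integers. A *$(B,L)$-approximation* is a sequence of random probability measures of the form
$$S_i=\mathsf F_i(S_{i-1},Y_i,\omega)\in\{0,1\}^B,\qquad \tilde\pi_i=\mathsf G_i(S_{i-L},Y_{i-L+1},\dots,Y_i,\omega),$$
where $S_i$ and $Y_i$ are zero for $i\le0$. The measurable maps $\mathsf F_i$ and $\mathsf G_i$ may depend on the model, and their computational cost is unrestricted. Thus the last $L$ observations are available exactly, and the earlier ones through $B$ bits.

A particle filter that carries $N$ particles and weights from step to step, with $\varpi$ bits per real number, is an $(N(d+1)\varpi,1)$-approximation. This is so for any truncation radius, any resampling scheme, and any importance distribution based on the stored particles and the current observation.

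For a binary vector $y$, let $|y|$ be its Hamming weight. We write $\operatorname{dist}$ for Hamming distance. The following result combines the quantum Tanner codes of [14, Theorem 2] with [1, Property 1 and Section 3]. The lengths of these codes are a fixed multiple of the orders of the groups $\mathrm{PSL}_2(q^i)$, with $q$ fixed.

**Lemma 2.1.** *There exist $D,c_0,c_1,c_2,\delta_0>0$ and a sequence of lengths $n\to\infty$ with bounded successive ratios, for each of which there are matrices $H_1,H_2$ over $\mathbb F_2$ with $n$ columns and row spaces $\mathcal R_1,\mathcal R_2$ such that*

(i) *each matrix has at most $Dn$ rows, and at most $D$ ones in every row and column;*

(ii) *$H_1H_2^\top=0$ and $k:=\dim(\ker H_1/\mathcal R_2)\ge c_0n$;*

(iii) *if $0\le\delta\le\delta_0$ and $|H_1y|\le\delta n$, then $\operatorname{dist}(y,\mathcal R_2)$ is either at most $c_1\delta n$ or at least $c_2n$. The same holds with the two matrices exchanged.*

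Put $M:=2^k$. Fix a linear map $\Lambda\colon\mathbb F_2^n\to\mathbb F_2^k$ that vanishes on $\mathcal R_2$ and maps $\ker H_1$ onto $\mathbb F_2^k$. Choose $\delta_1\in(0,\delta_0]$, independent of $n$, so that $(c_1+1)\delta_1<c_2$ and the Hamming ball of radius $c_1\delta_1n$ has at most $M^{1/32}$ points. Define
$$\delta:=\frac{\delta_1}{4D},\qquad \mathcal E:=\{\Lambda y:|y|\le c_1\delta_1n\},\qquad \mathcal E_2:=\mathcal E+\mathcal E .$$
Then $\mathcal E_2$ has at most $M^{1/16}$ points.

**Lemma 2.2.** *Let $y_0,\dots,y_J\in\mathbb F_2^n$ satisfy $y_J=0$, $|H_1y_i|\le\delta_1n$ and $\operatorname{dist}(y_i+y_{i-1},\mathcal R_2)\le\delta_1n$ for all $i$. Then $\operatorname{dist}(y_i,\mathcal R_2)\le c_1\delta_1n$ for all $i$. If also $H_1y_0=0$, then $y_0\in\mathcal R_2$. The same holds with the two matrices exchanged.*

*Proof.* If the bound holds for $y_i$, then $\operatorname{dist}(y_{i-1},\mathcal R_2)\le(c_1+1)\delta_1n<c_2n$, and Lemma 2.1(iii) gives the bound for $y_{i-1}$. For the second assertion, apply Lemma 2.1(iii) with parameter zero. □

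The next lemma adapts the information-theoretic argument of [19].

**Lemma 2.3.** *Fix $v_1,\dots,v_J\in\mathbb F_2^k$ and $\theta_1,\dots,\theta_J\in\mathbb R$, where $J\ge L$. Suppose that $\sum\theta_i^2\mathbf 1_{\{v_i=v\}}\le\frac12$ for every $v$, whenever the sum runs over at most $M$ consecutive indices. Let the $N_i$ be independent $\mathcal N(0,1+\tau^2)$ variables. Put $Z_i=\theta_i\mathbf 1_{\{v_i=v\}}+N_i$ under $\mathrm P_v$, and $Z_i=N_i$ under $\mathrm P_*$.*

*Let $S_0$ be constant, let $S_i\in\{0,1\}^B$ be a function of $(i,S_{i-1},Z_i)$, and set $\Xi:=(S_{J-L},Z_{J-L+1},\dots,Z_J)$. Then the laws of $\Xi$ satisfy*
$$\frac1M\sum_v\|\mathrm P_v^\Xi-\mathrm P_*^\Xi\|_{\rm TV}\le\Big\lceil\frac JM\Big\rceil\sqrt{\frac BM}+\frac LM .$$

*Proof.* Consider a block of at most $M$ consecutive indices, entered in a fixed memory state, and let $S$ be the state on leaving it. Let $Z^v$ consist of the $Z_i$ in the block with $v_i=v$. The likelihood ratio $\ell_v$ of the block is a function of $Z^v$, and $\mathrm E_*(\ell_v-1)^2\le e^{1/2}-1\le1$. For any set $F$ of states, the Cauchy–Schwarz and Pinsker inequalities give
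$$\mathrm P_v(S\in F)-\mathrm P_*(S\in F)=\mathrm E_*\big[(\ell_v-1)\big(\mathrm P_*(S\in F\mid Z^v)-\mathrm P_*(S\in F)\big)\big]\le\sqrt{I_*(S;Z^v)},$$
where $I_*$ is mutual information under $\mathrm P_*$. The $Z^v$ are independent under $\mathrm P_*$, so $\sum_vI_*(S;Z^v)\le B\ln2$. Hence the two laws of $S$ are within $\sqrt{B/M}$ of each other on average over $v$.

Divide the first $J-L$ indices into at most $\lceil J/M\rceil$ such blocks. Replace $\mathrm P_*$ by $\mathrm P_v$ one block at a time, starting from the last. At each replacement, the entering state has its law under $\mathrm P_*$, which does not depend on $v$, and the later blocks cannot increase total variation. This gives the first term. The last $L$ variables are independent of $S_{J-L}$, and their law differs from that under $\mathrm P_*$ for at most $L$ values of $v$. □

## 3. A model with nearly isometric observations

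The following proposition, proved in Appendix A, lets us conceal information without violating (M2).

**Proposition 3.1.** *For all $\beta'>1$ and $\tau,R,p>0$, there exist $m$ and a smooth diffeomorphism $\Theta$ of $\mathbb R\times\mathbb R^m$ such that $\Theta$ and $\Theta^{-1}$ are $\beta'$-Lipschitz and*
$$\sup_{|t|\le R}\big\|\operatorname{Law}(\Theta(t,W)+\tau V)-\mathcal N(0,\tau^2)\otimes\mathcal N(0,(1+\tau^2)I_m)\big\|_{\rm TV}\le p,$$
*where $W\in\mathbb R^m$ and $V\in\mathbb R^{1+m}$ are independent and standard normal.*

Fix $\alpha\in(0,1)$ and $\beta>1$. None of the constants chosen below depends on $n$.

### 3.1. Constants

Choose $q\in(0,1)$ with $2^{4D}q^\delta\le1/8$. A union bound over subsets shows that, for at most $4Dn$ independent events of probability at most $q$ each,
$$\mathrm P(\text{more than }\delta n\text{ of them occur})\le8^{-n}. \tag{3.1}$$

Let $w_l,w_l'$ be independent standard normal variables. Since $\alpha>0$, the variable $\operatorname{sgn}(w_l(\alpha w_l+w_l'))$ has positive mean. We can therefore choose $b\ge2$ with
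$$\mathrm P\Big(\sum_{l=1}^b\operatorname{sgn}\big(w_l(\alpha w_l+w_l')\big)\le0\Big)\le\frac q2 . \tag{3.2}$$
Put $p:=q/(20b)$, and choose $r_0,R>0$ with $\mathrm P(|w_1|<r_0)\le p$ and $\mathrm P(\sqrt2|w_1|>R)\le p$.

We use three smooth functions on $\mathbb R$.

- The function $s$ is odd, takes values in $[-1,1]$, and equals 1 on $[r_0,\infty)$.
- The function $\psi$ is even, takes values in $[0,1]$, vanishes near 0, and equals 1 outside $(-1,1)$.
- The function $\chi$ takes values in $[0,1]$, equals 1 below $\sqrt{2.3\ln M}$, and vanishes above $\sqrt{2.4\ln M}$.

Only $\chi$ depends on $n$. Since $k\ge c_0n$, we may take $\|\chi'\|_\infty=O(n^{-1/2})$.

### 3.2. The signal

The *hidden coordinates* of the state are $P_{j,l}$ and $Q_{j,l}$, for $j\le n$ and $l\le b$, and one coordinate $G_r$ for each row $r$ of $H_2$. A *check* is one of the following sets of hidden coordinates:

- the *pair checks* $\{P_{j,1},P_{j,l}\}$ and $\{Q_{j,1},Q_{j,l}\}$, for $j\le n$ and $2\le l\le b$;
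- the *syndrome checks* $\{P_{j,1}:(H_1)_{rj}=1\}$, one for each row $r$ of $H_1$;
- the *transfer checks* $\{P_{j,1},Q_{j,1}\}\cup\{G_r:(H_2)_{rj}=1\}$, for $j\le n$.

The state also has one *readout coordinate* for each check, a *control coordinate* $C$, and a *probe coordinate*. Every hidden or readout coordinate has its own $m$ *carrier coordinates*, with $m$ fixed below. Any number of unused coordinates may be appended.

The matrix $A$ writes $\alpha P_{j,l}$ into the position of $Q_{j,l}$, and zero into all other positions. Thus $\|A\|=\alpha$ and $A^2=0$. For $i\ge2$ we have $X_i=W_i+AW_{i-1}$, which is a stationary 1-dependent sequence.

### 3.3. The observation function

The *sign bit* of a real number is $1\in\mathbb F_2$ if the number is negative, and 0 otherwise. For a state $x$, let $\xi(x)\in\mathbb F_2^n$ be the vector of sign bits of $P_{1,1},\dots,P_{n,1}$. Define $g\colon\mathbb R^d\to\mathbb R^d$ as follows. Its component in the readout coordinate of a check $\mathsf c$ is
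$$\kappa\,\chi(C)\prod_{u\in\mathsf c}s(u).$$
Its probe component is
$$\theta(x)\mathbf 1_{\{\Lambda\xi(x)=0\}},\qquad \theta(x):=n^{-2}\prod_{j=1}^n\psi(nP_{j,1}).$$
All its other components vanish.

The vector of products over checks has norm $O(\sqrt n)$. Its Jacobian has entries bounded by $\|s'\|_\infty$, with at most $D+2$ nonzero entries per row and $D+b$ per column, so its operator norm is $O(1)$. The probe component is smooth and its gradient is $O(n^{-1/2})$. Together with the bound on $\chi'$, this gives
$$\operatorname{Lip}(g)\le c_3\kappa+O(n^{-1/2}),$$
where $c_3$ does not depend on $n$, $m$ or $\tau$. Fix $\kappa>0$ so that $\operatorname{Lip}(g)\le\beta^{-1/2}-\beta^{-1}$ for large $n$. Then fix $\tau_0\in(0,1]$ with $\mathrm P(\tau_0|w_1|\ge\kappa)\le p$.

Given $\tau\le\tau_0$, take $m$ and $\Theta$ from Proposition 3.1 with $\beta'=\sqrt\beta$. Let $h_0$ apply $\Theta$ to each hidden or readout coordinate together with its carriers, and leave the other coordinates unchanged. Set
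$$h:=h_0+g .$$
Then $\beta^{-1}\|x-x'\|\le\|h(x)-h(x')\|\le\beta\|x-x'\|$. Moreover, $h\circ h_0^{-1}$ is the identity plus a strict contraction, so $h$ is onto. Hence $h$ is a smooth diffeomorphism and the model belongs to $\mathcal M_d(\alpha,\beta,\tau)$. It uses at most $c_4n$ coordinates, where $c_4=c_4(\alpha,\beta,\tau)\ge1$.

## 4. Lower bound for uniform approximations

**Theorem 4.1.** *Let $\alpha\in(0,1)$ and $\beta>1$. There exists $\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$, there are $c,d_0>0$ with the following property. For every $d\ge d_0$, the class $\mathcal M_d(\alpha,\beta,\tau)$ contains a model, with $A^2=0$ and $h$ smooth, for which every $(B,L)$-approximation with $B,L\le e^{cd}$ satisfies*
$$e_T(\tilde\pi)\ge1-e^{-cd}\qquad\text{for all }T\ge e^d .$$

We use the model of Section 3 with $n$ large, and fix $T\ge M^{5/4}+2$. Constants in $O(\cdot)$ do not depend on $n$, $T$ or the approximation. Define the time intervals
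$$I_1:=(T-KM,T]\subset I_2:=(T-\lfloor M^{5/4}\rfloor,T],\qquad K:=\lceil M^{1/8}\rceil .$$

A superscript $i$ denotes the value of a coordinate at time $i$. Put $\xi_i:=\xi(X_i)$ and $\theta_i:=\theta(X_i)$. Let $\xi_i'$ and $\zeta_i$ be the vectors of sign bits of $(Q^i_{j,1})_j$ and $(G^i_r)_r$. The probe component of $Y_i$ is
$$Z_i=\theta_i\mathbf 1_{\{\Lambda\xi_i=0\}}+N_i. \tag{4.1}$$
The $N_i\sim\mathcal N(0,1+\tau^2)$ are independent of each other and of all non-probe components of the signal and the observations.

The *units of index $i$* are the *links* $(P^i_{j,l},Q^{i+1}_{j,l})_{l\le b}$, one for each $j\le n$, and the *gauge variables* $G^i_r$. For a unit $a$, let $U_a$ be its vector of hidden coordinates. Let $O_a$ collect the components of the observations at these coordinates and their carriers. The pairs $(U_a,O_a)$ are independent, and each $U_a$ has a symmetric law. There are two kinds of exceptional event.

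*Faults.* A readout component of $Y_i$ is the corresponding component of $g(X_i)$ plus an independent noise. By Proposition 3.1 and the choice of $R$ and $\tau_0$, this noise has modulus at least $\kappa$ with probability at most $3p$. In that case we call the readout *noisy*.

A syndrome or transfer check at time $i$ is *faulty* if its readout is noisy, and such a check has index $i$. A gauge variable is faulty if its modulus is less than $r_0$. A link is faulty if one of its coordinates has modulus less than $r_0$, if one of its pair checks has a noisy readout, or if $\sum_l\operatorname{sgn}(P^i_{j,l}Q^{i+1}_{j,l})\le0$. These events are independent. By (3.2), each has probability at most $8bp+q/2\le q$.

*Exposures.* By Proposition 3.1, the law of $(U_a,O_a)$ is within $4bp$ of a product law with the same first marginal. It is therefore within $8bp\le q$ of the law of $(-U_a,O_a)$. Let $\phi_a$ be its density. Using independent auxiliary randomness, call the unit *concealed* with conditional probability
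$$\min\{1,\phi_a(-U_a,O_a)/\phi_a(U_a,O_a)\},$$
and *exposed* otherwise. Exposures are independent and have probability at most $q$. On the event of concealment, $(U_a,O_a)$ has the subprobability density $\min\{\phi_a(u,o),\phi_a(-u,o)\}$, which is even in $u$.

**Lemma 4.1.** *With probability $1-O(M^{-1/40})$, all of the following hold.*

(i) *$\chi(C^i)=1$ for all $i\in I_1$, and $\chi(C^t)=0$ for some $t\in I_2$.*

(ii) *Each index $i\in I_2$ has at most $\delta n$ faults and at most $\delta n$ exposures.*

(iii) *In any $M$ consecutive times of $I_2$, the sequence $\Lambda\xi_i$ takes no value more than $n$ times.*

(iv) *At least $K/10$ times $i\in I_1$ satisfy $\Lambda\xi_i=0$ and $\theta_i=n^{-2}$.*

*Proof.* The $C^i$ are independent and standard normal, so $\mathrm P(\chi(C^i)\ne1)\le M^{-1.15}$ and $\mathrm P(\chi(C^i)=0)\ge M^{-1.2}/n$. Thus (i) fails with probability $O(M^{-1/40})$. By (3.1) and $M\le2^n$, (ii) fails with probability at most $2M^{5/4}8^{-n}\le2/M$.

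The $\Lambda\xi_i$ are independent and uniform on $\mathbb F_2^k$. Hence (iii) fails with probability at most $M^{9/4}\binom MnM^{-n}\le M^{9/4}/n!$. Finally, $\theta_i$ is independent of $\xi_i$, and it equals $n^{-2}$ with probability at least $1-\sqrt{2/\pi}>1/5$. The count in (iv) is therefore binomial with mean at least $K/5$. By Chebyshev's inequality, (iv) fails with probability $O(1/K)$. □

We first show that the full observation record nearly determines $\Lambda\xi_T$.

**Lemma 4.2.** *There is a $\mathcal Y_T$-measurable $\hat\lambda\in\mathbb F_2^k$ such that $\mathrm P(\Lambda\xi_T\in\hat\lambda+\mathcal E_2)=1-O(M^{-1/40})$.*

*Proof.* We define $\hat\lambda$ from the observations, and analyse it on the event of Lemma 4.1.

For $i\in I_1$, let $\hat\sigma_i$ be the vector of sign bits of the syndrome readouts. It estimates $H_1\xi_i$. The sign bits of the transfer readouts estimate $\xi_i+\xi_i'+H_2^\top\zeta_i$. If $i-1,i\in I_1$ and the $j$th link of index $i-1$ is not faulty, its pair readouts determine
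$$\sum_{l=1}^b\operatorname{sgn}(P^{i-1}_{j,1}P^{i-1}_{j,l})\operatorname{sgn}(Q^i_{j,1}Q^i_{j,l})=\operatorname{sgn}(P^{i-1}_{j,1}Q^i_{j,1})\sum_{l=1}^b\operatorname{sgn}(P^{i-1}_{j,l}Q^i_{j,l}).$$
The sign bit of this number is the $j$th entry of $\xi_{i-1}+\xi_i'$. Adding the last two estimates gives an estimate $\hat\rho_i$ of $\xi_i+\xi_{i-1}+H_2^\top\zeta_i$. A fault spoils at most $D$ entries of $\hat\sigma_i$ or $\hat\rho_i$. Hence, within $I_1$,
$$|H_1\xi_i+\hat\sigma_i|\le D\delta n,\qquad \operatorname{dist}(\xi_i+\xi_{i-1}+\hat\rho_i,\mathcal R_2)\le2D\delta n . \tag{4.2}$$

Let $(\hat\xi_i)_{i\in I_1}$ be the lexicographically first path that satisfies (4.2), or zero if there is none. It depends only on the readouts. Since $4D\delta=\delta_1$, Lemma 2.2 applies to $y_i:=\xi_i+\hat\xi_i+\xi_T+\hat\xi_T$. With $v^*:=\Lambda(\xi_T+\hat\xi_T)$, it gives
$$\Lambda\xi_i+\Lambda\hat\xi_i+v^*\in\mathcal E,\qquad i\in I_1. \tag{4.3}$$

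Let $\hat v$ be the first maximiser of
$$\Sigma(v):=\sum_{i\in I_1}Z_i\,\mathbf 1_{\{\Lambda\hat\xi_i+v\in\mathcal E\}},\qquad v\in\mathbb F_2^k,$$
and split $\Sigma(v)$ into a signal part and a noise part according to (4.1). By (4.3), every $i$ with $\Lambda\xi_i=0$ contributes to $\Sigma(v^*)$. Its signal part is therefore at least $K/(10n^2)$.

Again by (4.3), a time $i$ can contribute to $\Sigma(v)$ only if $\Lambda\xi_i\in v+v^*+\mathcal E_2$. So the signal part vanishes when $v\notin v^*+\mathcal E_2$. Also, by Lemma 4.1(iii), every $\Sigma(v)$ has at most $nKM^{1/16}$ terms.

The $N_i$ are independent of $\hat\xi$ and of the event of Lemma 4.1. Conditionally on these, each noise part is centred normal with variance at most $2nKM^{1/16}$. The probability that any of them has modulus at least $K/(20n^2)$ is at most
$$2M\exp\big(-M^{1/16}/(1600n^5)\big)=O(M^{-1}).$$
Outside this event $\hat v\in v^*+\mathcal E_2$, and $\hat\lambda:=\Lambda\hat\xi_T+\hat v$ has the required property. □

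We next show that a small memory holds almost no information about $\Lambda\xi_T$.

**Lemma 4.3.** *Let $\tilde\pi$ be a $(B,L)$-approximation with $B,L\le M^{1/4}$, and let $\mathcal D\subset\mathbb F_2^k$ be a fixed set of at most $M^{1/8}$ points. Then*
$$\mathrm E\big[\tilde\pi_T(\{x:\Lambda\xi(x)\in\Lambda\xi_T+\mathcal D\})\big]=O(M^{-1/40}).$$

*Proof.* Condition on a control sequence that satisfies Lemma 4.1(i), and fix $t\in I_2$ with $\chi(C^t)=0$. Then $t\le T-KM\le T-L$. Call a link *active* if its index is in $[t,T]$, and a gauge variable active if its index is in $(t,T]$. The signs of the active units are recorded by
$$(\xi,\zeta):=\big((\xi_i)_{t\le i\le T},(\zeta_i)_{t<i\le T}\big).$$

*Step 1: a conditional symmetry.* Let $\mathcal G_0$ be generated by

- $\omega$ and $Y_1,\dots,Y_{t-1}$;
- the non-probe components of $h_0(X_i)+\tau V_i$ for all $i$, which include every $O_a$;
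- the set of exposed active units and their values $U_a$;
- the unordered pairs $\{U_a,-U_a\}$ of the concealed active units.

Given $\mathcal G_0$, the signs of the concealed active units are independent and uniform. They are also independent of $N_t,\dots,N_T$.

Let $\Gamma$ be the linear space of binary vectors $(\gamma,\eta)$, indexed like $(\xi,\zeta)$, that vanish at the exposed units and satisfy
$$H_1\gamma_t=0,\qquad \gamma_i=\gamma_{i-1}+H_2^\top\eta_i\quad(t<i\le T). \tag{4.4}$$
These relations imply $H_1\gamma_i=0$ and $\Lambda\gamma_i=\Lambda\gamma_t$ for all $i$. Negating the units indicated by an element of $\Gamma$ changes an even number of signs in every check at the times in $(t,T]$. Since $s$ is odd, those readouts do not change. The readouts at time $t$ do not change either, because $\chi(C^t)=0$.

Let $\mathcal G$ be generated by $\mathcal G_0$ and the coset $(\xi,\zeta)+\Gamma$. Then every component of $Y_1,\dots,Y_T$ other than $Z_t,\dots,Z_T$ is $\mathcal G$-measurable. So are $\theta_i$ and $v_i:=\Lambda(\xi_i+\xi_t)$ for $t\le i\le T$. Given $\mathcal G$, the vector $(\xi,\zeta)$ is uniform on its coset.

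*Step 2: sparse exposures reveal nothing about $\Lambda\xi_t$.* Suppose that each index in $[t,T]$ has at most $\delta n$ exposed active units. We claim that $(\gamma,\eta)\mapsto\Lambda\gamma_t$ maps $\Gamma$ onto $\mathbb F_2^k$. This is a space–time form of the cleaning lemma for quantum codes [4].

If the claim fails, some $\lambda\ne0$ satisfies $\langle\lambda,\Lambda\gamma_t\rangle=0$ on $\Gamma$. Let $\Gamma_0\supset\Gamma$ be obtained by dropping the constraints at the exposed links. A functional on $\Gamma_0$ that vanishes on $\Gamma$ is a linear combination of the dropped constraints. Hence there are vectors $z_i$, supported on the exposed links of index $i$, such that on $\Gamma_0$
$$\langle\lambda,\Lambda\gamma_t\rangle=\sum_{i=t}^T\langle z_i,\gamma_i\rangle=\langle y_t,\gamma_t\rangle+\sum_{i=t+1}^T\langle H_2y_i,\eta_i\rangle .$$
Here $y_i:=z_i+\dots+z_T$ and $y_{T+1}:=0$, and the second equality uses (4.4).

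In $\Gamma_0$, the vector $\gamma_t\in\ker H_1$ and the concealed entries of $\eta$ are free. Thus, for $i>t$, the vector $H_2y_i$ is supported on exposed gauge variables, and $|H_2y_i|\le\delta n$. Moreover,
$$\langle y_t,\gamma\rangle=\langle\lambda,\Lambda\gamma\rangle\qquad\text{for all }\gamma\in\ker H_1. \tag{4.5}$$
Taking $\gamma\in\mathcal R_2$ gives $H_2y_t=0$. Also $|y_i+y_{i+1}|=|z_i|\le\delta n$. Lemma 2.2, with the matrices exchanged, now yields $y_t\in\mathcal R_1$. The left side of (4.5) therefore vanishes. Since $\Lambda$ maps $\ker H_1$ onto $\mathbb F_2^k$, this forces $\lambda=0$, a contradiction.

*Step 3: reduction to Lemma 2.3.* Consider the event that the hypothesis of Step 2 holds and that no value occurs more than $n$ times among $M$ consecutive $v_i$. It is $\mathcal G$-measurable, and it is implied by parts (ii) and (iii) of Lemma 4.1.

On this event, and given $\mathcal G$, the variable $\mu:=\Lambda\xi_t$ is uniform and
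$$Z_i=\theta_i\mathbf 1_{\{v_i=\mu\}}+N_i,\qquad t\le i\le T .$$
The state $S_{t-1}$ is fixed, each later $S_i$ is a function of $(S_{i-1},Z_i)$, and $\tilde\pi_T$ is a function of $\Xi=(S_{T-L},Z_{T-L+1},\dots,Z_T)$. Since $\theta_i\le n^{-2}$, Lemma 2.3 applies with $J\le M^{5/4}$. It shows that the conditional law of $(\mu,\Xi)$ is within $3M^{-1/8}$ of one in which $\mu$ is uniform and independent of $\Xi$.

Under the latter law, the expected $\tilde\pi_T$-mass of $\{x:\Lambda\xi(x)\in\mu+v_T+\mathcal D\}$ is at most $M^{-7/8}$. As $\mu+v_T=\Lambda\xi_T$, it remains only to add the probability of the excluded events, which is $O(M^{-1/40})$. □

*Proof of Theorem 4.1.* Given $d$, take the largest length $n$ in Lemma 2.1 with $c_4n\le d$, and append unused coordinates to reach dimension $d$. The lengths have bounded ratios, so $M\ge e^{c_5d}$ for some $c_5>0$. Put $c:=c_5/50$. For large $d$, we have $e^{cd}\le M^{1/4}$ and $e^d\ge M^{5/4}+2$.

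Let $F:=\{x:\Lambda\xi(x)\in\hat\lambda+\mathcal E_2\}$. This is a $\mathcal Y_T$-measurable choice among finitely many sets. By Lemma 4.2,
$$\mathrm E[\pi_T(F)]=\mathrm P(X_T\in F)=1-O(M^{-1/40}).$$
When $X_T\in F$, we have $F\subset\{x:\Lambda\xi(x)\in\Lambda\xi_T+\mathcal E_2+\mathcal E_2\}$. Lemma 4.3 with $\mathcal D=\mathcal E_2+\mathcal E_2$ therefore gives $\mathrm E[\tilde\pi_T(F)]=O(M^{-1/40})$. The test function $2\cdot\mathbf 1_F-1$ yields, for large $d$,
$$e_T(\tilde\pi)\ge\mathrm E[\pi_T(F)-\tilde\pi_T(F)]\ge1-O(M^{-1/40})\ge1-e^{-cd}.\qquad\square$$

Let $\pi_i^L$ be the conditional law of $X_i$ given only the last $L$ observations. It is the exact filter restarted at time $i-L$ from the unconditional law of the signal.

**Corollary 4.1.** *For the model of Theorem 4.1, with $d$ large and $T\ge e^d$, the following hold.*

(i) *$\mathrm E\|\pi_T-\pi_T^L\|_{\rm TV}\ge1-e^{-cd}$ for all $L\le e^{cd}$.*

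(ii) *Let $\tilde\pi$ follow the exact recursion, except that at each step, independently with probability $e^{-cd/2}$, the predictive distribution is replaced by $\mathcal N(0,I)$. Then $e_T(\tilde\pi)\ge1-2e^{-cd}$.*

*Proof.* The sequence $\pi^L$ is a $(0,L)$-approximation, which gives (i). In (ii), take $L=\lfloor e^{cd}\rfloor$. Then $\tilde\pi_T$ agrees with a $(0,L)$-approximation unless none of the last $L$ steps has a replacement. That event has probability $(1-e^{-cd/2})^L\le e^{-cd}$. □

Thus one-step errors of the kind controlled by (A6) of [11] can be exponentially small in $d$ and still cause an almost maximal long-run error.

## 5. Approximations that attain the exponential order

**Theorem 5.1.** *Let $\alpha\in[0,1)$, $\beta\ge1$ and $\tau\in(0,1]$. There exists $c_6=c_6(\alpha,\beta,\tau)$ such that, for all $d\ge1$ and $\epsilon\in(0,1)$, every model in $\mathcal M_d(\alpha,\beta,\tau)$ has a $(0,L)$-approximation and a $(B,0)$-approximation, both satisfying $\sup_i\mathrm E\|\pi_i-\tilde\pi_i\|_{\rm TV}\le\epsilon$, with*

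(i) *$B,L\le(e^d/\epsilon)^{c_6}$ in general;*

(ii) *$L\le c_6\ln(2d/\epsilon)$ and $B\le c_6\,d\ln^2(2d/\epsilon)$ if $\alpha=0$ or $\beta=1$.*

*Proof.* We first find $L$ with $\mathrm E\|\pi_i-\pi_i^L\|_{\rm TV}\le\epsilon/2$ for all $i$. We may assume that $j:=i-L\ge0$. Let $\mathcal Y':=\sigma(Y_{j+1},\dots,Y_i)$, and let $\Pi(x)$ be the law of $X_i$ given $\mathcal Y'$ and $X_j=x$. By the Markov property,
$$\pi_i=\mathrm E[\Pi(X_j)\mid\mathcal Y_i],\qquad \pi_i^L=\mathrm E[\Pi(X_j)\mid\mathcal Y']. \tag{5.1}$$

For (i) we use the two-copy method of [13] and [9]. Let $X'$ be a conditionally independent copy of $(X_j,\dots,X_i)$ given $\mathcal Y'$. By (5.1) and convexity,
$$\mathrm E\|\pi_i-\pi_i^L\|_{\rm TV}\le\mathrm E\big\|\operatorname{Law}(X_j,X_i\mid\mathcal Y')-\operatorname{Law}(X_j,X_i'\mid\mathcal Y')\big\|_{\rm TV}. \tag{5.2}$$
Each $X_l$ is centred normal with covariance at most $(1-\alpha^2)^{-1}I$. Hence $\mathrm P(\|X_l\|>r)\le\epsilon/32$ for some $r$ with $r^2=O(d+\ln(1/\epsilon))$. Call a step $l\in(j,i]$ *good* if $X_{l-1},X_l,X'_{l-1},X'_l$ all have norm at most $r$. By Markov's inequality, at least half of the steps are good, except with probability $\epsilon/4$.

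Put $\mathsf k(x,y):=\exp(-\|y-Ax\|^2/2)$. Given the two paths, mark each good step independently with probability
$$\frac{e^{-4r^2}}{\mathsf k(X_{l-1},X_l)\,\mathsf k(X'_{l-1},X'_l)}\in[e^{-4r^2},1].$$
In the joint density of the paths and the marks, the two transition factors at a marked step are replaced by a constant on the good set. Exchanging the two paths from the first marked step onwards therefore preserves their conditional law. So (5.2) is at most the probability that there is no mark, which is at most $\epsilon/4+(1-e^{-4r^2})^{L/2}$. It suffices to take $L=\lceil2e^{4r^2}\ln(4/\epsilon)\rceil$.

For (ii), if $\alpha=0$ then $\pi_i=\pi_i^1$. If $\beta=1$ then $h$ is an affine isometry, and we may assume that it is the identity. By the Kalman recursion, $\Pi(x)$ is normal, with a covariance that does not depend on $x$ and is at least $\tau^2(1+\tau^2)^{-1}I$. Its mean is affine in $x$. The linear part is a product of $L$ matrices $\tau^2(\Sigma_l+\tau^2I)^{-1}A$, where $\Sigma_l$ is a prediction covariance, and so it has norm at most $\alpha^L$. Comparing both measures in (5.1) with $\Pi(0)$ gives $\mathrm E\|\pi_i-\pi_i^L\|_{\rm TV}=O(\alpha^L\sqrt d)$.

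It remains to store the window in finitely many bits. Partition $\mathbb R^d$ into cubes of side $\varrho:=\epsilon\tau/(8Ld)$. Given the signal, resampling an observation uniformly within its cube changes its law by at most $d\varrho/\tau$ in total variation. Doing so throughout the window changes the joint law of $X_i$ and the window by at most $\epsilon/8$. Under the modified law, the conditional distribution of $X_i$ depends only on the cubes. Its expected distance from $\pi_i^L$ is at most $\epsilon/4$.

Since $\mathrm E\|Y_l-h(0)\|^2=O(d)$, the whole window lies within distance $O(\sqrt{Ld/\epsilon})$ of $h(0)$, except with probability $\epsilon/4$. We store the cubes of the last $L$ observations, using a single symbol for all cubes that miss this ball. This takes $O(Ld\ln(2Ld/\epsilon))$ bits, and the total error is at most $\epsilon$. □

## 6. Discussion

For small observation noise, Theorems 4.1 and 5.1 divide the parameter range $0\le\alpha<1$, $\beta\ge1$ completely. At a fixed accuracy, the worst-case memory is nearly linear at most when $\alpha=0$ or $\beta=1$, and it is $e^{\Theta(d)}$ otherwise. Requiring smaller noise in [11], or weaker signal dependence, or less distortion, therefore cannot give a subexponential cost for any finite-memory algorithm, unless one of the two degenerate cases is reached. By Corollary 4.1(i), the same applies to the time needed for stability in total variation.

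The result has four limitations.

- The function $h$ is tailored to $\tau$. The constant $c$ is very small and depends on $\alpha$, $\beta$ and $\tau$.
- Memory is counted in bits. Idealised algorithms that store exact real numbers, other than the last $L$ observations, are not covered.
- The separating test function depends on the observations, as the error criterion of [11, Theorem 4.1] permits. We prove no lower bound for the posterior mean treated in [11, Corollary 4.1].
- The example needs a nonlinear $h$. It says nothing about a nonlinear drift observed through a linear map.

## Appendix A. Proof of Proposition 3.1

*Construction.* Choose $\epsilon>0$ with $e^{8\epsilon}\le\beta'$. Since $\int^\infty dr/r=\infty$, there is a smooth $\chi_0\colon[0,\infty)\to[0,1]$ that equals 1 on $[0,(R+1)^2]$, vanishes beyond some $R_1^2$, and satisfies $|r\chi_0'(r)|\le\epsilon$. Put $\ell:=m^{-1/4}$ and
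$$\Phi(w):=\ell\sqrt{\frac2m}\sum_{j=1}^m\sin\frac{w_j}{\ell},\qquad w\in\mathbb R^m .$$
Then $\|\nabla\Phi\|^2\le2$, and $\nabla^2\Phi$ has operator norm at most $\sqrt2\,\ell$. Let $\Theta$ be the time-$\pi/2$ flow of the smooth bounded vector field
$$\mathsf V(t,w):=\chi_0(r)\,\big(-\Phi(w),\;t\nabla\Phi(w)\big),\qquad r:=t^2+\Phi(w)^2 .$$
Its Jacobian is
$$\chi_0(r)\begin{pmatrix}0&-\nabla\Phi^\top\\ \nabla\Phi&t\nabla^2\Phi\end{pmatrix}+2\chi_0'(r)\begin{pmatrix}-\Phi\\ t\nabla\Phi\end{pmatrix}\begin{pmatrix}t\\ \Phi\nabla\Phi\end{pmatrix}^{\!\top}.$$
Both vectors in the second term have squared norm at most $2r$. The symmetric part of the Jacobian therefore has norm at most $\sqrt2R_1\ell+4\epsilon$, which is at most $5\epsilon$ for large $m$. Hence
$$|\langle \mathsf V(z)-\mathsf V(z'),z-z'\rangle|\le5\epsilon\|z-z'\|^2 . \tag{A.1}$$
By Gronwall's inequality, $\Theta$ and $\Theta^{-1}$ are Lipschitz with constant $e^{5\pi\epsilon/2}\le\beta'$.

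*The flow moves $t$ into the carriers.* Fix $|t|\le R$ and $w\in\mathbb R^m$. Write
$$\nu:=\nabla\Phi(w),\qquad \Delta(w):=|\Phi(w)|+\big|\|\nu\|^2-1\big|+\ell .$$
Consider the curve $z(\vartheta):=(t\cos\vartheta,\;w+t\nu\sin\vartheta)$ for $0\le\vartheta\le\pi/2$. Along it, Taylor's formula gives
$$\nabla\Phi=\nu+O(\ell),\qquad \Phi=t\sin\vartheta+O(\Delta(w)),$$
with constants depending only on $R$. If $\Delta(w)$ is small enough, then $\chi_0=1$ along the curve and $\mathsf V(z(\vartheta))=z'(\vartheta)+O(\Delta(w))$. By (A.1) and Gronwall's inequality,
$$\|\Theta(t,w)-(0,w+t\nabla\Phi(w))\|=O(\Delta(w)), \tag{A.2}$$
with a constant independent of $m$.

For standard normal $W$, we have $\mathrm E\,\Phi(W)^2\le2\ell^2$. The variable $\|\nabla\Phi(W)\|^2$ has mean $1+e^{-2/\ell^2}$ and variance at most $1/m$. Thus $\Delta(W)\to0$ in probability as $m\to\infty$.

In any dimension, $\|\mathcal N(z,\tau^2I)-\mathcal N(z',\tau^2I)\|_{\rm TV}\le\|z-z'\|/\tau$. By (A.2), we may therefore replace $\Theta(t,W)$ by $(0,W+t\nabla\Phi(W))$ at a cost $o(1)$ in total variation, uniformly in $|t|\le R$.

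*The noise hides the displacement.* After this replacement, the coordinates of the observation are independent. The first is $\mathcal N(0,\tau^2)$. Each of the other $m$ has the law of
$$W_1+\tau(V_1+x),\qquad x:=\frac t\tau\sqrt{\frac2m}\cos\frac{W_1}{\ell},$$
where $W_1,V_1$ are independent standard normal variables. Its density with respect to the law of $Y:=W_1+\tau V_1$ is $\rho(Y):=\mathrm E[e^{xV_1-x^2/2}\mid Y]$. Since
$$\mathrm E\big[(e^{xV_1-x^2/2}-1-xV_1)^2\mid W_1\big]=e^{x^2}-1-x^2=O(m^{-2}),$$
we obtain
$$\|\rho(Y)-1\|_{L^2}\le\frac R\tau\sqrt{\frac2m}\;\big\|\mathrm E[V_1\cos(W_1/\ell)\mid Y]\big\|_{L^2}+O(m^{-1}).$$

Given $Y$, the variable $W_1$ has a density, and $V_1=(Y-W_1)/\tau$. By the Riemann–Lebesgue lemma, the conditional expectation on the right tends to zero pointwise as $\ell\to0$. It is dominated by $\mathrm E[|V_1|\mid Y]\in L^2$, so it also tends to zero in $L^2$.

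Each coordinate therefore has $\chi^2$-divergence $o(1/m)$ from $\mathcal N(0,1+\tau^2)$, uniformly in $|t|\le R$. The product has $\chi^2$-divergence $(1+o(1/m))^m-1=o(1)$, and hence total variation distance $o(1)$. Taking $m$ large completes the proof. □
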